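# SHARP ANGLE CONDITIONS FOR A MULTISTEP THREE-TERM CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima, Yabe, and Ford proved the global convergence of their multistep three-term conjugate gradient method under the strong Wolfe conditions, assuming that the reciprocal $\kappa_k$ of the absolute cosine between $g_k$ and $d_{k-2}$ is bounded. We find the largest exponent $p$ for which $\kappa_k=O(k^p)$ suffices, when the Armijo parameter is less than $1/2$. Under their other assumptions it is $1$. Without their denominator condition it is $1/2$. For strongly convex functions with Lipschitz Hessian it is $3/2$. With its implemented parameter rule and no angle restart, the method can converge to a nonstationary point on every strictly convex quadratic with at least three distinct eigenvalues. This happens from almost every starting point, for suitably chosen step sizes arbitrarily close to the exact ones. With restart threshold $\tau_1$, the worst-case iteration count on such a quadratic is $\Theta(\tau_1^{2/3}\log(1/\varepsilon))$.

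**Key words.** unconstrained optimization, three-term conjugate gradient method, global convergence, counterexample, iteration complexity

**AMS subject classifications.** 90C30, 90C06

## 1. Introduction.

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by an iteration $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The step size $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.1}$$

where $0<\delta<\sigma<1$.

Narushima, Yabe, and Ford [9] introduced a class of three-term methods for which $g_k^Td_k=-\|g_k\|^2$ under any line search. From the multistep quasi-Newton method [5] they derived a particular member, called 3MS+, which did well in their experiments. Put $a^\dagger=1/a$ for $a\ne0$ and $0^\dagger=0$. For $k\ge2$ the direction is $d_k=-g_k$ if $g_k^Td_{k-2}=0$, and otherwise

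$$d_k=-g_k+\beta_kr_{k-1},\qquad r_{k-1}=d_{k-1}-\phi_kd_{k-2},\qquad \phi_k=g_k^Td_{k-1}(g_k^Td_{k-2})^\dagger. \tag{1.2}$$

Thus $g_k^Tr_{k-1}=0$. We take $d_0=-g_0$. Since $d_{-1}$ is not specified in [9], we set $d_{-1}=0$, which gives $d_1=-g_1$. The parameter of 3MS+ is

$$\beta_k=\max\left\{\frac{g_k^Tw_{k-1}}{r_{k-1}^Tw_{k-1}},0\right\},\qquad w_{k-1}=y_{k-1}-t_k\frac{\alpha_{k-1}}{\alpha_{k-2}}\phi_ky_{k-2},\qquad t_k\ge0. \tag{1.3}$$

By adapting the analysis of Gilbert and Nocedal [6], it is shown in [9, Theorem 3.1] that $\liminf\|g_k\|=0$ under Assumption 2.1 below and the three conditions

$$\kappa_k:=\|g_k\|\,\|d_{k-2}\|\,|g_k^Td_{k-2}|^\dagger\le\tau_1, \tag{1.4}$$

$$|g_{k-1}^Tr_{k-1}|\ge\tau_2\|g_{k-1}\|^2, \tag{1.5}$$

$$t_k\frac{\alpha_{k-1}}{\alpha_{k-2}}|\phi_k|\le\tau\min\left\{|g_k^Ty_{k-1}||g_k^Ty_{k-2}|^\dagger,\ |r_{k-1}^Ty_{k-1}||r_{k-1}^Ty_{k-2}|^\dagger\right\}. \tag{1.6}$$

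Here $\tau_1,\tau_2>0$ and $0\le\tau<1$. The implementation in [9] takes $\tau=0.8$ and

$$t_k=\text{the largest number in }[0,1]\text{ that satisfies (1.6)}. \tag{1.7}$$

It restarts with $d_k=-g_k$ when $\kappa_k>10^{15}$. Such restarts were rare, so one might suspect that (1.4) is needed only for the proof.

We show that (1.4) cannot be removed, and we determine how far it can be relaxed. Consider the condition

$$\kappa_k\le T_k\quad\text{whenever }d_k\ne-g_k. \tag{1.8}$$

For $\delta<1/2$, the choice $T_k=O(k^p)$ guarantees $\liminf\|g_k\|=0$ exactly in the following ranges.

| Objective function | Method | Range |
|---|---|---|
| Assumption 2.1 | (1.2) with arbitrary $\beta_k$, or 3MS+ with (1.6) | $p\le1/2$ |
| Assumption 2.1 | 3MS+ with (1.5) and (1.6) | $p\le1$ |
| Strongly convex, Lipschitz Hessian | 3MS+ with (1.6), with or without (1.5) | $p\le3/2$ |

The examples for the first two rows use the admissible value $t_k=0$. Our main result, Theorem 4.4, gives the examples for the third row. It uses the implemented rule (1.7) and applies to every strictly convex quadratic with at least three distinct eigenvalues. On these functions the choice $t_k\equiv1$ converges linearly, so the failure is caused by the safeguard (1.7). All our lower bounds concern worst-case step sizes satisfying (1.1), rather than a particular line search routine.

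We know of no earlier result that weakens (1.4) or shows it to be needed. The extension of [9] by Al-Baali, Narushima, and Yabe [1] uses a fixed angle threshold; see also the survey [8]. Nonconvergence examples for other methods were given by Powell [11], Dai and Yuan [3], Dai [2], and recently Diao [4]. Liu et al. [7] obtained a strongly convex example for the DFP method. The usual technique is to prescribe a nearly periodic sequence and then fit a function to it, and we follow it in section 3. In section 4 the function and the starting point are given, and only small line search errors can be chosen.

Section 2 contains the convergence theorems. Sections 3 and 4 show that they are sharp for general and for quadratic functions, respectively. Auxiliary notation is local to each section, and $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. Relaxed angle condition and its convergence property.

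In this section we assume that $g_k\ne0$ for all $k$. A restart $d_k=-g_k$ is allowed at any iteration, and it is taken if (1.3) is undefined.

As in [9, (3.12)–(3.13)], condition (1.6) gives $|g_k^Tw_{k-1}|\le(1+\tau)|g_k^Ty_{k-1}|$ and $|r_{k-1}^Tw_{k-1}|\ge(1-\tau)|r_{k-1}^Ty_{k-1}|$. Hence 3MS+ satisfies

$$\beta_k|r_{k-1}^Ty_{k-1}|\le\frac{1+\tau}{1-\tau}|g_k^Ty_{k-1}|. \tag{2.1}$$

### 2.1. General objective functions.

*Assumption* 2.1. The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz continuous on a neighborhood of $\mathcal L$.

Put $D_k=\|d_k\|$. The following lemma holds for any real parameters $\beta_k$.

**Lemma 2.1.** *Consider the method* (1.1)–(1.2), *and suppose that $0<\varepsilon\le\|g_k\|\le\Gamma$ for all $k$. There is a constant $M$ with the following property. If $T\ge2$ and* (1.8) *holds with $T_k\le T$ on a block of at least $M\log T$ consecutive indices $k\ge2$, then $D_k\le MT$ for some $k$ in the block.*

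*Proof.* Choose $M>\max\{\Gamma,4\Gamma^2/\varepsilon\}$ so that $M\log T\ge\log_2(MT/\Gamma)+3$ for all $T\ge2$. By (1.1) we have $|g_k^Td_{k-1}|\le\Gamma^2$. Thus, at any index of the block with $d_k\ne-g_k$,

$$\|\phi_kd_{k-2}\|\le\Gamma^2T/\varepsilon\le MT/4. \tag{2.2}$$

Suppose that $D_k>MT$ throughout the block. Then $d_k\ne-g_k$ there. Let $\theta_k$ be the sine of the angle between $d_k$ and $d_{k-1}$, and consider an index $k$ of the block other than the first.

By (2.2), $\|r_{k-1}\|\ge2D_{k-1}/3$, and the component of $r_{k-1}$ orthogonal to $d_{k-1}$ has norm at most $D_{k-1}\theta_{k-1}/3$. Also $\|\beta_kr_{k-1}\|\le D_k$, because $g_k^Tr_{k-1}=0$. Therefore

$$\theta_k\le\frac{\theta_{k-1}}2+\frac{\Gamma}{MT}.$$

At the next-to-last index $k$ of the block, this gives $\theta_k\le3\Gamma/(MT)$. Decomposing $d_{k-1}$ along $d_k$ and its orthogonal complement, we obtain

$$\frac\varepsilon T\le\frac{|g_{k+1}^Td_{k-1}|}{D_{k-1}}\le\frac{\Gamma^2}{D_k}+\Gamma\theta_k\le\frac{4\Gamma^2}{MT},$$

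which contradicts the choice of $M$. □

**Theorem 2.2.** *Suppose that Assumption* 2.1, (1.1), *and* (1.8) *hold. Then $\liminf\|g_k\|=0$ in each of the following cases:*

(i) *the method is* (1.2) *with arbitrary real $\beta_k$, and $T_k=O(k^{1/2})$;*

(ii) *the method is* 3MS+ *with* (1.5) *and* (1.6), *and $T_k=O(k)$.*

*Proof.* Otherwise $0<\varepsilon\le\|g_k\|\le\Gamma$ for all $k$. Zoutendijk's lemma states that $\sum(g_k^Td_k)^2/D_k^2<\infty$ under the present assumptions (see [10] or [9, Lemma 2.1]). Together with the first inequality of (1.1), it yields

$$\sum_k D_k^{-2}<\infty,\qquad\sum_k\alpha_k<\infty. \tag{2.3}$$

(i) On $2^i\le k<2^{i+1}$ we may take $T\asymp2^{i/2}$. For large $i$, this range contains at least a constant times $2^i/i$ disjoint blocks of length $\lceil M\log T\rceil$. By Lemma 2.1, it contributes at least a constant times $1/i$ to $\sum D_k^{-2}$. This contradicts (2.3).

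(ii) On $2^i\le k<2^{i+1}$ we take $T\asymp2^i$. Let $i$ be so large that $D_k>3\Gamma$ there. Since $r_{k-1}^Ty_{k-1}=-g_{k-1}^Tr_{k-1}$, relations (2.1) and (1.5) give $\beta_k\le C\|s_{k-1}\|$. Hence, by (2.2),

$$D_k\le\Gamma+C\alpha_{k-1}D_{k-1}(D_{k-1}+MT).$$

Suppose that $\alpha_k\le1/(4CMT)$ on a block of length $2\lceil M\log T\rceil$. Its first half contains an index with $D_k\le MT$. From that index on, $D_{k+1}\le\Gamma+D_k/2\le MT$. Thus $D_k\le3\Gamma$ before the block ends, which is impossible.

Every such block therefore contains a step size larger than $1/(4CMT)$. Counting blocks as in (i) gives $\sum\alpha_k=\infty$, contrary to (2.3). □

It was remarked in [9] that (1.4) makes (1.5) plausible for small $\sigma$. Part (i) shows that (1.4) alone implies convergence, whatever the size or sign of $\beta_k$.

### 2.2. Strongly convex functions.

**Theorem 2.3.** *Let $f\in C^2$ be strongly convex with minimum value $f_*$, and let its Hessian be Lipschitz continuous on $\mathcal L$. Consider* 3MS+ *with* (1.1), (1.6), *and* (1.8), *where $T_k\ge1$. Then*

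$$f(x_k)-f_*\le C\exp\Big(-c\sum_{j<k}T_j^{-2/3}\Big)\,(f(x_0)-f_*),$$

*where $c,C>0$ depend only on $f,x_0,\delta,\sigma,\tau$. For a quadratic function they do not depend on $x_0$.*

*Proof.* Put $c_j=\|g_j\|/D_j$ and $u_j=d_j/D_j$. By (1.1) and strong convexity, $\|s_j\|\asymp c_j\|g_j\|$. Consequently

$$f(x_{j+1})-f_*\le(1-c\,c_j^2)(f(x_j)-f_*). \tag{2.4}$$

It suffices to prove that, for $k\ge2$,

$$H:=\max\{c_{k-1},c_k,c_{k+1},c_{k+2}\}\ge c\,T_{k+1}^{-1/3}. \tag{2.5}$$

We may assume that $H$ is below a small constant. Put $G=\|g_k\|$. For $k-1\le j\le k+2$ we then have $d_j\ne-g_j$, $\|g_j\|\asymp G$, and $\|s_j\|=O(HG)$.

Write $y_j=A_js_j$, where $A_j$ is the mean Hessian on the step. For $k\le j\le k+2$ we have $A_j-A_{j-1}=O(H)$, and (2.1) gives $|d_j^Ty_{j-1}|\le2|g_j^Ty_{j-1}|/(1-\tau)$. It follows that

$$u_j^TA_{j-1}u_{j-1}=O(H),\qquad u_j^TA_ju_{j-1}=O(H). \tag{2.6}$$

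In particular, $u_j$ and $u_{j-1}$ are uniformly linearly independent.

Put $e_j=g_{j+1}^Tu_j$ and $m_j=g_{j+1}^Tu_{j-1}$. For $j=k,k+1$, formula (1.2) reads

$$u_{j+1}+g_{j+1}/D_{j+1}=a_ju_j+b_ju_{j-1},\qquad a_je_j+b_jm_j=0,$$

with bounded $a_j,b_j$. Multiplying the first equation by $A_ju_j$ and using (2.6), we get $a_j=O(H)$, and hence $|b_j|\ge1/2$. Thus $m_j=O(H|e_j|)$.

Now (1.1) gives $e_{k+1}=O(HG)$, and we find successively

$$m_{k+1}=O(H^2G),\qquad e_k=m_{k+1}-y_{k+1}^Tu_k=O(H^2G),\qquad m_k=O(H^3G).$$

Since $\|g_{k+1}\|/|m_k|=\kappa_{k+1}\le T_{k+1}$, we obtain (2.5). □

**Corollary 2.4.** *On a strictly convex quadratic with Hessian $A$,* 3MS+ *with* (1.1) *converges linearly without any angle condition if either* (i) *condition* (1.6) *holds and $A$ has at most two distinct eigenvalues, or* (ii) *$t_k\equiv1$.*

*Proof.* (i) All gradients and directions lie in one plane. If $H$ in the preceding proof is small, then $u_k,u_{k-1}$ form a uniformly independent basis of this plane. Their inner products with $g_k/G$ are $O(H)$. Hence $H$ is bounded below, and (2.4) applies.

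(ii) Here $w_{k-1}=\alpha_{k-1}Ar_{k-1}$. Thus $d_k$ is either $-g_k$ or an $A$-orthogonal projection of $-g_k$. Hence $c_k$ is bounded below, and (2.4) applies. □

## 3. Examples for general objective functions.

We now show that both exponents in Theorem 2.2 are the best possible. We use the following criterion. If

$$\begin{gathered}g_k^Td_k=-\|g_k\|^2,\qquad d_k+g_k=\beta d_{k-1}+\beta'd_{k-2}\ \text{ with }\beta>0,\\ d_k^Ty_{k-1}=0,\qquad g_k^Td_{k-2}\ne0,\qquad g_k^Ty_{k-1}\ne0,\end{gathered} \tag{3.1}$$

then $d_k$ is the 3MS+ direction for $t_k=0$. Indeed, these relations give $d_k+g_k=\beta r_{k-1}$ and $\beta r_{k-1}^Ty_{k-1}=g_k^Ty_{k-1}\ne0$.

**Theorem 3.1.** *Let $\delta<1/2$.*

(i) *For every $p>1/2$ there are a function $f$ on $\mathbb R^4$ and a run of* 3MS+ *with $t_k=0$ such that Assumption* 2.1, (1.1), *and* (1.6) *hold, $\kappa_k=O(k^p)$, and $\inf_k\|g_k\|>0$.*

(ii) *For every $p>1$ there is such a run that also satisfies* (1.5).

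*Proof.* Condition (1.6) is trivial for $t_k=0$. Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R^2$. Choose a root of unity $\omega=e^{i\vartheta}$ of even order with $0<\vartheta<\pi/2$ and $\lambda:=2\cos\vartheta<\sigma$. We treat the two cases together.

- In case (i), we may assume $p\le1$. Put $\varrho_k=k^{-p}$, $\xi_k=k^{-2p}$, and $\nu=0$.
- In case (ii), we may assume $p\le2$. Put $\varrho_k=1$ and $\xi_k=k^{-p}$, and let $\nu>0$ be small.

In both cases $\sum\xi_k<\infty$ and $\varrho_k/\xi_k=k^p$. Put $\nu'=\nu(2+\lambda)/(2-\lambda)$.

*Step* 1: *the points.* For large $k$ define

$$x_k=\Big(\varrho_k\omega^k,\ \sum_{j\ge k}\xi_j,\ \nu\sum_{j\ge k}(-1)^j\xi_j\Big).$$

There are unique real $b_k,c_k$ for which $n_k=-s_k+b_ks_{k-1}-c_ks_{k-2}$ has zero complex component. They equal $\lambda,1$ in case (ii), and they differ from these values by $O(1/k)$ in case (i). We have

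$$n_k=\big(0,\ \xi_k-b_k\xi_{k-1}+c_k\xi_{k-2},\ \nu(-1)^k(\xi_k+b_k\xi_{k-1}+c_k\xi_{k-2})\big).$$

Let $\pi_k$ be the middle entry, and put $W_k=n_k/\pi_k$ and $\Delta_k=\pi_k\|W_k\|^2$. Since $\xi_k+\xi_{k-2}=(2+O(k^{-2}))\xi_{k-1}$,

$$\pi_k=(2-\lambda+O(1/k))\xi_k,\qquad W_k=(0,1,(-1)^k\nu')+O(\xi_k).$$

*Step* 2: *the gradients.* We seek $g_k=v_kW_k+h_k$, with $v_k\in[1/2,2]$ and $h_k\in\operatorname{Span}\{s_{k-1},s_{k-2}\}$, such that

$$g_k^Ts_k=-\Delta_k,\qquad g_k^Ts_{k+1}=-\Delta_{k+1},\qquad\|g_k\|^2=v_k\|W_k\|^2. \tag{3.2}$$

For given $v_k$, the first two equations are a linear system for the two coefficients of $h_k$. Its matrix, divided by $\varrho_k^2$, has a nonsingular limit, because consecutive vectors $\omega^j(\omega-1)$ form a real basis of $\mathbb C$. The coefficients are therefore affine in $v_k$ and of order $O(\xi_k/\varrho_k^2)$. Thus $\|h_k\|=O(k^{-p})$, and the last two entries of $h_k$ are $O(k^{-2p})$.

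The third equation becomes $v_k^2-v_k+O(k^{-2p})=0$. By the intermediate value theorem, it has a solution $v_k=1+O(k^{-2p})$. In case (ii) we obtain

$$g_k=(0,1,(-1)^k\nu')+O(\xi_k),\qquad g_k^Ty_{k-1}\to2\nu'^2. \tag{3.3}$$

In case (i), the scaled matrix converges with error $O(1/k)$, and both scaled right-hand sides are $\lambda-1+O(1/k)$. So the coefficient vector of $h_k$ has a nonzero limit, with error $O(1/k)$. Since $\varrho_k/k\le\xi_k$, there is a complex number $V\ne0$ with

$$g_k=(V\varrho_k\omega^k,1,0)+O(\xi_k). \tag{3.4}$$

In this case the identity $v_k(1-v_k)=2v_kW_k^Th_k+\|h_k\|^2$ shows that $(v_k-1)/\xi_k$ converges. Hence, for large $k$,

$$2g_k^Ty_{k-1}=\|y_{k-1}\|^2+v_k-v_{k-1}=(|V|^2|\omega-1|^2+o(1))\xi_k>0.$$

*Step* 3: *the recurrence.* Put $\alpha_k=\pi_k/v_k$ and $d_k=s_k/\alpha_k$. By (3.2), $g_k^Td_k=-\|g_k\|^2$ and $d_k^Ty_{k-1}=0$. Moreover,

$$\alpha_k(d_k+g_k)=s_k+n_k+\alpha_kh_k=(\lambda+o(1))s_{k-1}-(1+o(1))s_{k-2}. \tag{3.5}$$

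Multiplying the definition of $n_{k+1}$ by $g_k$ gives

$$\frac{g_k^Ts_{k-1}}{\Delta_k}\to\eta:=1-\lambda-\frac{1-\nu'^2}{1+\nu'^2}.$$

For $\nu$ zero or small, $0<|\eta|<\sigma$. Since $\Delta_k/\Delta_{k-1}\to1$, the second inequality of (1.1) holds for large $k$.

The vector (3.5) is orthogonal to $g_k$, so $g_k^Ts_{k-2}/\Delta_k\to\lambda\eta\ne0$. Thus (3.1) holds for large $k$, with $\beta\to\lambda$ and $\kappa_k\asymp k^p$. In case (ii) we also have $|g_{k-1}^Tr_{k-1}|\to2\nu'^2/\lambda>0$.

*Step* 4: *the function.* Write $x=(z,x^{(3)},x^{(4)})$.

- In case (i), let $F(x)=x^{(3)}+|z|^2\chi(\arg z)$, where $\chi$ is real, smooth, and $2\pi$-periodic, with $2\chi+i\chi'=V$ at the finitely many angles $k\vartheta$.
- In case (ii), let $F(x)=x^{(3)}+x^{(4)}\chi(z)$, where $\chi$ is smooth and equals $(-1)^k\nu'$ near $\omega^k$. This is possible because $\omega$ has even order.

In both cases $\nabla F$ is Lipschitz on bounded sets, and $g_k-\nabla F(x_k)=O(\xi_k)$ by (3.3)–(3.4). Also,

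$$F(x_k)-F(x_{k+1})\ge(1-2\nu\nu'+o(1))\xi_k.$$

Since $\delta<1/2$, this exceeds $\delta\Delta_k$ for small $\nu$ and large $k$.

Fix a large $K$. We correct the gradients by local cutoffs, as in [7]. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/3$. Put

$$f(x)=F(x)+\sum_{k\ge K}\psi\Big(\frac{x-x_k}{\xi_k}\Big)(g_k-\nabla F(x_k))^T(x-x_k).$$

The supports are disjoint, as the coordinate $x^{(3)}$ shows. The terms have uniformly bounded Hessians, and the series converges in $C^1$. Hence $\nabla f$ is Lipschitz on bounded sets, $f(x_k)=F(x_k)$, and $\nabla f(x_k)=g_k$.

*Step* 5: *the first two iterations.* We keep the data for $k\ge K$ and replace the two preceding iterations by steepest descent steps. Let $e$ be a unit vector orthogonal to $d_K$ in the original plane $\operatorname{Span}\{s_{K-1},s_K\}$. Redefine

$$d_{K-1}=-g_{K-1}=\frac{\|g_K\|^2}{\|d_K\|^2}d_K+Me,\qquad d_{K-2}=-g_{K-2}=M'(d_{K-1}-d_K-g_K).$$

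The second inequality of (1.1) holds on both steps if first $M$ and then $M'$ is large.

At index $K$, the equalities in (3.1) hold with $\beta=1$. The numbers $g_K^Td_{K-2}/M'=g_K^Td_{K-1}$ and $g_K^Ty_{K-1}$ are affine in $M$ and nonzero at $M=0$. So they are nonzero for large $M$.

At index $K+1$, the new coefficient $\beta$ tends to $(d_{K+1}+g_{K+1})^Td_K/\|d_K\|^2$ as $M\to\infty$. This is positive for large $K$, because the angle between these two vectors tends to $\vartheta$. Since $g_{K+1}^Td_K\ne0$, the first two relations in (3.1) force $g_{K+1}^Td_{K-1}\ne0$. The remaining relations are unchanged.

Choose $\alpha_{K-1},\alpha_{K-2}$ so large that the resulting points $x_{K-1},x_{K-2}$ are distinct and lie outside a closed ball whose interior contains all later points. Modify $f$ outside this ball so that it equals $\|x\|^2$ near infinity, has the prescribed gradients at the two points, and has values there large enough for (1.1). Then Assumption 2.1 holds, and renumbering from $K-2$ gives the required run.

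In case (ii), $g_{k-1}^Tr_{k-1}$ never vanishes and its absolute value has a positive limit. Therefore (1.5) holds. □

## 4. Lower bounds for strictly convex quadratic functions.

Let $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite. Throughout this section the method is 3MS+ with (1.7) and $0<\tau<1$. We write $\langle u,v\rangle=u^TAv$ and $\|u\|_A=\langle u,u\rangle^{1/2}$.

Let $\alpha_k$ be $1+\eta_k$ times the exact step size. For $\delta<1/2$, the conditions (1.1) hold whenever $|\eta_k|\le\min\{\sigma,1-2\delta\}$.

We will make the iterates follow a small six-step path that closes to first order. Its steps have length of order $\lambda$, the progress per circuit is $O(\lambda^2)$, and $\kappa_k\asymp\lambda^{-3}$.

### 4.1. One iteration.

Put $u_k=d_k/\|d_k\|_A$ and $h_k=\|g_k\|^2/\|d_k\|_A$. The minimizer on the $k$th search line is $\bar x_k=x_k+h_ku_k$. We call $(\bar x,v,u)=(\bar x_k,u_{k-1},u_k)$ the *$k$th state*. It satisfies $\langle\bar x,u\rangle=0$. Define

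$$\bar g=A\bar x,\qquad\rho=\langle\bar x,v\rangle,\qquad\gamma=\langle u,v\rangle,\qquad a=\langle\bar g,u\rangle,\qquad b=\langle\bar g,v\rangle.$$

A superscript $+$ refers to the next state.

The only free quantity is the line search error $e=\eta_kh_k$, for which $x_{k+1}=\bar x+eu$. Put

$$g=g_{k+1},\qquad m=g^Tv=\rho+e\gamma,\qquad q=e-m\gamma,\qquad\mu=t_{k+1}e/m.$$

Then $r_k$ and $w_k$ are positive multiples of $u-(e/m)v$ and $A(u-\mu v)$, respectively. Also $\langle mu-ev,u\rangle=\rho$ and $\langle mu-ev,v\rangle=-q$. If the denominators are nonzero, (1.7) therefore says that $\mu$ has the sign of $e/m$ and

$$|\mu|=\min\left\{\Big|\frac em\Big|,\ \tau\Big|\frac{\langle g,u\rangle}{\langle g,v\rangle}\Big|,\ \tau\Big|\frac\rho q\Big|\right\}. \tag{4.1}$$

If $\langle g,u\rangle m\rho>0$, then $\beta_{k+1}>0$ and

$$d_{k+1}=-g+\frac{\langle g,u-\mu v\rangle}{\rho+\mu q}(mu-ev). \tag{4.2}$$

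We also have the exact identities

$$\rho^+=e+h^+\gamma^+,\qquad\kappa_{k+1}=\frac{\|g\|\|v\|}{|m|},\qquad\frac{|g_k^Tr_k|}{\|g_k\|^2}=(1+\eta_k)\Big|\frac\rho m\Big|. \tag{4.3}$$

For $a\ne0$, define the *sign* $\epsilon$ and the *level* $z\in\mathbb R$ of the state by

$$\epsilon=\operatorname{sgn}a,\qquad\ell=\frac{(1+\tau\epsilon)\|\bar g\|^2}{|a|},\qquad\rho=\tau\ell z^3,$$

and put $N=(\bar g-au-bv)/\|\bar g\|^2$. The method is homogeneous, and multiplying $\bar x$ by a positive number does not change $z$.

The next lemma shows that, once the level is small, we can prescribe the following level.

**Lemma 4.1.** *Fix $K\ge1$. Suppose that a state with $z\ne0$ and a number $z'$ satisfy*

$$\|\bar x\|_A\le K,\qquad|a|,|b|\ge1/K,\qquad|\gamma|,|z'|\le K|z|,\qquad\epsilon(1+\gamma/z)\ge1/K.$$

*If $|z|$ is small enough, there is an error $e\asymp z^2$ for which $\beta_{k+1}>0$, $z^+=z'$, and $|m|\asymp|\rho|\asymp|z|^3$. With $\omega=-\epsilon\operatorname{sgn}z$, the following hold up to errors $O(z^2)$:*

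$$h^+=\ell|z|,\qquad\gamma^+=-\tau|z|,\qquad\bar x^+=\bar x+h^+u^+,\qquad u^+=\omega(v-\gamma u)+\gamma^+u-h^+N. \tag{4.4}$$

*All constants depend only on $A,\tau,K$.*

*Proof.* Let $e=\theta\tau\ell z^2$ with $|\theta-1|\le1/(2K^2)$, and put $\zeta=\rho/e=z/\theta$. Then

$$m=e(\zeta+\gamma)=\rho(1+\theta\gamma/z),\qquad\epsilon(1+\theta\gamma/z)\ge1/(2K).$$

Hence $|m|\asymp|\rho|$ and $\langle g,u\rangle m\rho>0$, so (4.2) applies.

We have $q=e(1+O(z^2))>0$. The three entries of (4.1) have orders $1/|z|$, $1$, and $|z|$, so the third is the smallest. Thus $\mu q=\tau\epsilon\rho$ and

$$d_{k+1}=-g+\frac{a+O(z)}{(1+\tau\epsilon)\zeta}\big((\zeta+\gamma)u-v\big).$$

Substituting $g=au+bv+\|\bar g\|^2N+O(z^2)$ gives

$$d_{k+1}=\frac{|a|+O(z)}{(1+\tau\epsilon)|\zeta|}\Big[(\omega+O(z))v-(\omega\gamma+\tau|\zeta|)u-\ell|\zeta|N+O(z^2)\Big],$$

where both $O(z)$ terms are scalars. The pairwise $A$-inner products of $u,v,N$ are $O(z)$. Normalization therefore yields (4.4) with $\zeta$ in place of $z$.

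By (4.3),

$$\rho^+=\tau\ell z^2(\theta-\theta^{-2})+O(|z|^3).$$

Since $a^+=\omega b+O(z)$, the number $\ell^+$ is bounded and continuous in $\theta$. So $\rho^+-\tau\ell^+z'^3$ changes sign on the interval of $\theta$, and any zero satisfies $\theta=1+O(z)$. At such a zero $z^+=z'$ and $\zeta=z+O(z^2)$, which proves the lemma. □

### 4.2. A cycle of six iterations.

Define sequences of period three by

$$(\epsilon_0,\epsilon_1,\epsilon_2)=(1,-1,1),\qquad(Z_0,Z_1,Z_2)=\big(2,\ \tau(1+\tau),\ 2-\tau(1-\tau)\big).$$

For $0<\tau<1$, direct substitution shows that

$$\epsilon_{j+1}=-\epsilon_j\epsilon_{j-1},\qquad\epsilon_j\Big(1-\tau\frac{Z_{j-1}}{Z_j}\Big)>0,\qquad(1+\tau)(Z_2-Z_0)+(1-\tau)Z_1=0. \tag{4.5}$$

Let $U$ be a bounded set of triples on which $a$ and $b$ exceed a positive constant. Fix $K$ sufficiently large in terms of $U$ and $\tau$.

A *$\lambda$-state* is a state with $a,b>0$ and level $Z_0\lambda$ that was produced by a step of Lemma 4.1 from a level $z$ with $\big||z|-Z_2\lambda\big|\le4\lambda^2$. By (4.4), it satisfies $h\asymp\lambda$ and $\gamma=-\tau Z_2\lambda+O(\lambda^2)$.

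**Lemma 4.2.** *Let $(\bar x,v,u)\in U$ be a $\lambda$-state with $\lambda>0$ small. Let $\lambda/(1+\lambda)\le\lambda'\le\lambda$ and $|\xi_1|,|\xi_2|,|\xi_3|\le\lambda^{3/2}$. Then six iterations with suitable errors lead to a $\lambda'$-state given, up to $O(\lambda^2)$, by*

$$\bar x'=\bar x+Xv+Yu,\qquad v'=v+\Theta u-XN,\qquad u'=u-\Theta v-YN, \tag{4.6}$$

*where*

$$X=\frac{\|\bar g\|^2}{a}(1+\tau)\xi_2,\qquad Y=\frac{\|\bar g\|^2}{b}\big((1-\tau)\xi_1-(1+\tau)\xi_3\big),\qquad\Theta=-\tau(\xi_1+\xi_2+\xi_3).$$

*During these iterations the iterates stay within $O(\lambda)$ of $\bar x$, and we have $\beta_k>0$, $\eta_k=O(\lambda)$, $\kappa_k\le C_0\lambda^{-3}$, and* (1.5). *All constants, including $C_0$ and $\tau_2$, depend only on $A,\tau,U$.*

*Proof.* Number the states $0,\dots,6$. Prescribe the levels $z_j=Z_j\lambda+\xi_j$ for $0\le j\le5$, where $\xi_0=\xi_4=\xi_5=0$, and $z_6=Z_0\lambda'$.

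At a positive level, Lemma 4.1 gives $a^+=-\epsilon b+O(\lambda)$ and $b^+=a+O(\lambda)$. By induction and (4.5), state $j$ has sign $\epsilon_j$ and satisfies $\gamma_j/z_j=-\tau Z_{j-1}/Z_j+o(1)$. The inequality in (4.5) shows that Lemma 4.1 applies six times. The last assertions then follow from that lemma and (4.3).

Put $p_j=\epsilon_ju_j$ and $\hat\gamma_j=\langle p_j,p_{j-1}\rangle$. Up to $O(\lambda^2)$, (4.4) becomes

$$p_{j+1}=p_{j-1}+(\hat\gamma_{j+1}-\hat\gamma_j)p_j-\epsilon_{j+1}h_{j+1}N_j,\qquad\bar x_{j+1}=\bar x_j+\epsilon_{j+1}h_{j+1}p_{j+1}.$$

Up to $O(\lambda)$, we have $N_j=N$, and $(p_j,|a_j|)$ equals $(u,a)$ for even $j$ and $(v,b)$ for odd $j$. Furthermore,

$$(\hat\gamma_0,\dots,\hat\gamma_6)=\tau(-z_5,z_0,z_1,-z_2,z_3,z_4,-z_5)+O(\lambda^2).$$

Summing separately over even and odd $j$, we obtain (4.6) with

$$\begin{aligned}X&=\|\bar g\|^2\big((1+\tau)(z_2-z_0)+(1-\tau)z_4\big)/a,\\ Y&=\|\bar g\|^2\big((1+\tau)(z_5-z_3)+(1-\tau)z_1\big)/b,\\ \Theta&=\tau(z_0-z_3+z_4-z_1+z_5-z_2).\end{aligned}$$

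The terms $Z_j\lambda$ cancel by periodicity and the last identity in (4.5). □

### 4.3. Reaching the cycle.

**Lemma 4.3.** *Let $A$ have at least three distinct eigenvalues, and let $0<\bar\eta<1$. For almost every $x_0$ there is a triple $(x_*,v_*,u_*)$ of mutually $A$-orthogonal vectors, with $a,b>0$, that has the following property. For every small $\lambda>0$, suitable errors $|\eta_0|,\dots,|\eta_3|\le\bar\eta$ make state $4$ a $\lambda$-state within $O(\lambda)$ of this triple. For $k=2,3,4$ we have $\beta_k>0$, $\kappa_k=O(\lambda^{-3})$, and* (1.5), *with constants independent of $\lambda$.*

*Proof.* Regard $(x_0,\alpha_0,\alpha_1)$ as free variables, so that $g_1=(I-\alpha_0A)g_0$ and $g_2=(I-\alpha_1A)g_1$. Define a reference sequence by

$$R=(g_2^Tg_0)g_1-(g_2^Tg_1)g_0,\qquad d_2=-g_2+\frac{\langle g_2,R\rangle}{\langle R,R\rangle}R,\qquad d_3=-g_3+\frac{\langle g_3,d_2\rangle}{\langle d_2,d_2\rangle}d_2,$$

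with exact line searches along $d_2$ and $d_3$. All these quantities are rational in the variables. In the Euclidean inner product,

$$g_3\perp R,\ d_2,\ g_2,\qquad g_4\perp d_2,\ d_3,\ g_3. \tag{4.7}$$

*Step* 1. We claim that none of the functions

$$\langle g_2,g_0\rangle,\qquad g_3^Tg_1,\qquad g_4^Tg_1,\qquad\langle g_4,d_2\rangle \tag{4.8}$$

vanishes identically. The first is nonzero at $\alpha_0=\alpha_1=0$. For the others we may restrict $x_0$ to an invariant subspace and assume that $A=\operatorname{diag}(\Lambda_1,\Lambda_2,\Lambda_3)$ with $\Lambda_1<\Lambda_2<\Lambda_3$. By (4.7), it is then enough to show that none of

$$g_4,\qquad\det(g_1,R,g_2),\qquad\det(g_1,d_2,d_3),\qquad\det(Ad_2,d_2,d_3)$$

vanishes identically.

For $g_4$, take $\Lambda_1<1/\alpha_0<\Lambda_2<1/\alpha_1<\Lambda_3$. Let the squared components of $g_0$ be the positive numbers

$$\Big[\Lambda_i(1-\alpha_0\Lambda_i)(1-\alpha_1\Lambda_i)\prod_{j\ne i}(\Lambda_i-\Lambda_j)\Big]^{-1}.$$

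Then $g_2^TAg_0=g_2^TA^2g_0=0$, and so $g_2^Tg_0=g_2^Tg_1=\|g_2\|^2$. Hence $R$ is a nonzero multiple of $Ag_0$, and $d_2=-g_2$. Thus $x_4$ results from two linear conjugate gradient steps started at $x_2$. Since $g_2$ has three nonzero components, $g_4\ne0$.

The first determinant equals $(g_2^Tg_1)\det(g_0,g_1,g_2)$, which is a nonzero polynomial.

For the last two, take $\alpha_0,\alpha_1$ exact, with $x_0$ such that $g_1$ has three nonzero components. Then $d_1,d_2,d_3$ are the nonzero, mutually conjugate directions of the linear conjugate gradient method started at $x_1$. Also $\langle Ad_2,d_1\rangle\ne0$, because $y_2^Ty_1=-\|g_2\|^2$. Both determinants are therefore nonzero, and the claim follows.

*Step* 2. For almost every $x_0$, we can now fix $(\alpha_0,\alpha_1)$ arbitrarily close to the exact step sizes so that all quantities in (4.8) are defined and nonzero.

At the exact step sizes, state $1$ has $e=0$, $\gamma\ne0$, $m=\rho=h_1\gamma\ne0$, $q\ne0$, and $a>0$. At our nearby values, the first entry of (4.1) is therefore the smallest. Hence $t_2=1$, $\beta_2>0$, and the method produces the reference direction $d_2$.

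Below, $g_3$ and $g_4$ denote reference values. By (4.7) and $Ag_1=(g_1-g_2)/\alpha_1$, state $2$ satisfies

$$\rho=g_3^Tu_1\ne0,\qquad b=\rho/\alpha_1\ne0,\qquad a=\|g_3\|^2/h_2>0.$$

Moreover, $q=e(1-\gamma^2)-\rho\gamma$ is nonzero for small $e\ne0$. So for all small errors $e$ at this state, $\mu=e/m$ and $\beta_3>0$, and state $3$ depends smoothly on $e$.

At $e=0$, state $3$ is the $A$-orthogonal reference triple $(x_4,u_2,u_3)$, with $a_3=\|g_4\|^2/h_3>0$ and $b_3\ne0$. Formula (4.2) gives $\langle u_3,u_2-\mu u_1\rangle=0$. Hence $\rho_3=e+h_3\mu\langle u_3,u_1\rangle$, and

$$\frac{d\rho_3}{de}\Big|_{e=0}=1+\frac{h_3\langle u_3,u_1\rangle}{g_3^Tu_1}=\frac{g_4^Tu_1}{g_3^Tu_1}\ne0.$$

Some $e=O(\lambda^3)$ therefore gives state $3$ the level $-\operatorname{sgn}(b_3)Z_2\lambda$, with $\gamma_3=O(\lambda^3)$.

Apply Lemma 4.1 to state $3$ with $z'=Z_0\lambda$. Here $\omega=\operatorname{sgn}b_3$, so state $4$ is a $\lambda$-state within $O(\lambda)$ of the reference triple

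$$(x_*,v_*,u_*)=(x_4,u_3,\operatorname{sgn}(b_3)u_2).$$

We have $\eta_2=O(\lambda^3)$ and $\eta_3=O(\lambda^2)$. The remaining assertions follow from (4.3). □

### 4.4. Nonconvergence and complexity.

**Theorem 4.4.** *Let $A$ have at least three distinct eigenvalues, let $0<\tau<1$, and let $0<\bar\eta<1$. Consider runs of* 3MS+ *with* (1.7) *on $f(x)=\frac12x^TAx$ that never restart, satisfy* (1.5) *for some $\tau_2>0$, and have $|\eta_k|\le\bar\eta$ for all $k$.*

(i) *Let $T_k\ge1$ be nondecreasing with $\sum T_k^{-2/3}<\infty$. For almost every $x_0$ there is such a run with $\eta_k\to0$ and $\kappa_k\le T_k$ for all large $k$, whose iterates converge to a nonstationary point.*

(ii) *There are $x_0\ne0$ and constants $C,T_*$ such that, for every $T\ge T_*$, some such run satisfies*

$$\sup_k\kappa_k\le T,\qquad f(x_k)\ge C^{-1}\exp(-CkT^{-2/3})f(x_0)\quad\text{for all }k.$$

*The constant $\tau_2$ is independent of $T$. If $n=3$, almost every $x_0$ has this property.*

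*Proof.* Take the triple from Lemma 4.3. By homogeneity we may assume $\|x_*\|_A=1$. Let $U$ be a small neighborhood of the triple, and enlarge $C_0$ to cover the initial iterations.

(i) Put $\hat\lambda_i=(C_0/T_i)^{1/3}$. For small $\lambda_0>0$, define

$$\lambda_{i+1}=\max\left\{\frac{\lambda_i}{1+\lambda_i},\ \min\{\lambda_0,\hat\lambda_{i+1}\}\right\}.$$

This sequence is nonincreasing. When the first entry is the maximum, $\lambda_{i+1}^2\le\lambda_i-\lambda_{i+1}$. Hence

$$\sum_i\lambda_i^2\le\lambda_0^2+\lambda_0+\sum_i\min\{\lambda_0,\hat\lambda_i\}^2,$$

and the right-hand side tends to $0$ with $\lambda_0$.

Reach a $\lambda_0$-state by Lemma 4.3. In cycle $i$, apply Lemma 4.2 with $(\lambda,\lambda')=(\lambda_i,\lambda_{i+1})$ and $\xi_1=\xi_2=\xi_3=0$. This moves the state by $O(\lambda_i^2)$. For small $\lambda_0$, induction shows that every cycle starts in $U$, so the construction continues indefinitely.

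The initial states of the cycles converge, and the iterates move by $O(\lambda_i)$ within cycle $i$. Thus $x_k$ converges to a point near $x_*\ne0$. In cycle $i$ we have $\eta_k=O(\lambda_i)$ and, for large $i$, $\kappa_k\le C_0\lambda_i^{-3}\le T_i\le T_k$.

(ii) By restricting to an invariant subspace, we may assume $n=3$. Use $\lambda=\lambda'=(C_0/T)^{1/3}$ in every cycle. The errors $O(\lambda^2)$ are no longer summable, so we use $\xi=(\xi_1,\xi_2,\xi_3)$ to cancel their drift.

At the start of each cycle, rescale so that $\|\bar x\|_A=1$. Then $P=(\bar x,u)$ lies on the compact three-dimensional manifold $\mathcal M$ of $A$-orthonormal pairs. Complete $P$ to an $A$-orthonormal basis by the vector $\hat v=v+O(\lambda)$. Since $\langle\bar g,\bar x\rangle=\|\bar g\|^2$ and $n=3$, we have $N=\bar x+O(\lambda)$. Thus (4.6) gives $\|\bar x'\|_A=1+O(\lambda^2)$, and the next normalized pair is

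$$P'=P+(X\hat v+Yu,\ -\Theta\hat v-Y\bar x)+E,\qquad\|E\|\le C_1\lambda^2. \tag{4.9}$$

The constant $C_1$ is uniform for $|\xi_j|\le\lambda^{3/2}$.

As $(X,Y,\Theta)$ ranges over $\mathbb R^3$, the middle term of (4.9) ranges over the tangent space of $\mathcal M$ at $P$. The linear map $\xi\mapsto(X,Y,\Theta)$ of Lemma 4.2 has a uniformly bounded inverse.

Let $P_0$ be the pair at the start of the first cycle, and suppose that $\|P-P_0\|\le2C_1\lambda^2$. Then $P_0-P$ differs from a tangent vector by $O(\lambda^4)$. This tangent vector is realized by some $\xi=O(\lambda^2)$, which is admissible for small $\lambda$. It gives

$$\|P'-P_0\|\le C_1\lambda^2+O(\lambda^4)\le2C_1\lambda^2.$$

The orientation of $\hat v$ is preserved, because $v'=v+O(\lambda)$.

By induction, every normalized cycle starts within $O(\lambda)$ of $(x_*,v_*,u_*)$, and hence in $U$. Each cycle multiplies $\|\bar x\|_A$ by $1+O(\lambda^2)$, and $\kappa_k\le C_0\lambda^{-3}=T$ throughout. This proves (ii). □

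Combining Theorems 2.3 and 4.4, we obtain the following.

**Corollary 4.5.** *Fix a strictly convex quadratic with at least three distinct eigenvalues, and let $\delta<1/2$ and $0<\tau<1$. Consider* 3MS+ *with* (1.7) *and step sizes satisfying* (1.1).

(i) *Let $T_k\ge1$ be nondecreasing. Every run that satisfies* (1.8) *for all large $k$ converges to the minimizer if and only if $\sum T_k^{-2/3}=\infty$.*

(ii) *Suppose that the method restarts when $\kappa_k>\tau_1$. In the worst case over starting points and step sizes, the number of iterations needed to reduce $f-f_*$ by the factor $\varepsilon$ is*

$$\Theta\big(\tau_1^{2/3}\log(1/\varepsilon)\big)$$

*for large $\tau_1$ and small $\varepsilon$. The constants depend only on the Hessian and on $\delta,\sigma,\tau$.*

By Corollary 2.4, the requirement of three distinct eigenvalues cannot be weakened. The eigenvalues may be arbitrarily close together, so the failure occurs for condition numbers arbitrarily close to $1$.

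## 5. Conclusion.

For $\delta<1/2$, the bounded angle condition in the convergence theorem for 3MS+ can be relaxed to $\kappa_k=O(k)$, and to no higher power. The critical exponent is $1/2$ without the denominator condition, and it is $3/2$ for strongly convex functions with Lipschitz Hessian. Under the implemented rule for $t_k$, sufficient descent and nearly exact line searches do not ensure convergence even on well-conditioned quadratics. The angle restart restores convergence, with a worst-case cost proportional to $\tau_1^{2/3}$. Our line search errors are finely tuned, and it remains open whether a standard line search routine can produce the same behavior.
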